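# Uniform Sensitivity of Quasi-Solutions in Nonlinear Programming with Nonunique Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mapping that assigns to the parameters of a nonlinear program, tilt parameters included, its Karush-Kuhn-Tucker points. For $C^2$ data under the Mangasarian-Fromovitz constraint qualification, Levy and Rockafellar proved that this mapping is proto-differentiable: the magnifications of its graph converge as sets. Under the same assumptions we show that their areas and tangent planes converge too, with an integer multiplicity that can exceed one. We also prove a form of uniformity in the base point. Below a common scale, the magnifications at all nearby points undergo only a bounded number of changes of a given size, and the bound does not depend on the problem functions. In addition, the proto-derivative predicts, in the mean, how many Karush-Kuhn-Tucker points lie at a distance of the order of the perturbation.

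## 1 Introduction

Let $f_0,\dots,f_m$ be $C^2$ functions on $\mathbb R^n\times\mathbb R^d$, and put $G=(f_1,\dots,f_m)$ and $K=\mathbb R^s_-\times\{0\}^{m-s}$. We consider the problem

$$\text{minimize } f_0(x,w)-\langle v,x\rangle \text{ over all } x \text{ with } G(x,w)\in K, \tag{1}$$

with parameters $w\in\mathbb R^d$ and $v\in\mathbb R^n$. Write $L(x,w,y)=f_0(x,w)+\langle y,G(x,w)\rangle$. Following Levy and Rockafellar [11], we call $x$ a *quasi-solution* if it satisfies the Karush-Kuhn-Tucker (K-K-T) conditions

$$\exists\, y\in N_K(G(x,w)) \text{ with } \nabla_xL(x,w,y)=v. \tag{2}$$

The set of quasi-solutions is denoted by $S(w,v)$. The Mangasarian-Fromovitz constraint qualification at $(x,w)$ reads

$$y\in N_K(G(x,w)),\quad \nabla_xG(x,w)^*y=0\quad\Longrightarrow\quad y=0. \tag{3}$$

The main theorem of [11] says that $S$ is proto-differentiable at the points of its graph near one where (3) holds.

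Later work has widened the scope of this kind of result. Gfrerer and Mordukhovich [8] and Benko, Gfrerer and Outrata [3] treat graphical derivatives for parameter-dependent constraints under weaker qualifications. Proto-differentiability is known for normal cone mappings under parabolic regularity [13], and for subgradient mappings of definable prox-regular functions [14]. These are statements about set convergence at a fixed base point. Convergence with a moving base point, known as strict proto-differentiability [9], already fails at a simple kink.

More is known under second-order or convexity hypotheses. One has piecewise smoothness when a constant rank condition is added [15], criteria for Lipschitz stability [4], and differentiability almost everywhere [18]. Even for strongly convex programs, however, (3) does not make $S$ Lipschitz continuous [16].

We keep the hypotheses of [11] and strengthen its conclusion in three ways.

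- **Uniformity.** For a given tolerance and test quantity, the small scales at every nearby base point fall into boundedly many intervals on which the difference quotients are nearly constant. The bound depends on the problem only through $n,d,m$ (Theorem 3.1(a)).
- **Area.** The graphs of the difference quotients have uniformly bounded area in the unit ball. They converge as measures, together with their tangent planes (Theorem 3.1(b),(c)).
- **Counting.** The number of quasi-solutions at a distance of the order of the perturbation converges in $L^1$ to the number given by the proto-derivative (Theorems 3.2 and 3.3).

None of these properties follows from set convergence, and to our knowledge they are new for (1). We impose no second-order, constant rank or multiplier uniqueness condition. We do not seek a new formula for the proto-derivative; for formulas see [8, 11].

Our method is to cut the magnified parameter space into boundedly many simplices and stretch each to a standard shape. The degenerating problems then become a precompact family of minimax problems, which we compare with polynomial ones.

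Several tools are borrowed. The parameterization of subgradient graphs is Minty's [12], and the square-root estimate for minimizers is of the kind found in [2]. Passing from weak to strong convergence through strict convexity is a classical device, cf. [19]. Transferring semialgebraic bounds through Taylor polynomials goes back to Yomdin [20]. Counting exceptional scales is familiar from quantitative stratification [5]. For subanalytic sets, multiplicities on tangent cones appear in Kurdyka and Raby [10].

## 2 Proto-derivatives

Put $N=n+d$ and $M=N+n$, and let $B$ be the open unit ball of $\mathbb R^M$. Adding a dummy parameter if necessary, we take $d\ge1$. For $z=(w,v,x)\in\operatorname{gph}S$ and $t>0$, the difference quotient of $S$ at $z$ has the graph

$$\Gamma_{z,t}=t^{-1}(\operatorname{gph}S-z).$$

The mapping $S$ is *proto-differentiable* at $z$ [17] if these sets converge in the Painlevé-Kuratowski sense as $t\downarrow0$. Equivalently, $\operatorname{dist}(\zeta,\Gamma_{z,t})$ converges for every $\zeta$. The limit is then the tangent cone to $\operatorname{gph}S$ at $z$, and it is the graph of the *proto-derivative* $S'_z$.

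Let $\mathcal H$ denote $N$-dimensional Hausdorff measure. Let $\mathcal G$ be the set of $N$-dimensional subspaces of $\mathbb R^M$, identified with their projection matrices. A *test function over* $RB$ is a continuous function $\psi$ on $\mathbb R^M\times\mathcal G$ with compact support in $RB\times\mathcal G$.

We call a Borel set $\Gamma$ a *surface in* $RB$ if $\Gamma\cap RB$ is covered by finitely many Lipschitz images of balls of $\mathbb R^N$, and the tangent cone $T_\Gamma(\zeta)$ belongs to $\mathcal G$ for $\mathcal H$-almost every $\zeta\in\Gamma\cap RB$. We then put

$$\langle\Gamma,\psi\rangle=\int_\Gamma\psi(\zeta,T_\Gamma(\zeta))\,d\mathcal H(\zeta).$$

Convergence of these numbers for all $\psi$ is convergence in the sense of varifolds [1]. For $\Gamma=\Gamma_{z,t}$, the cone $T_\Gamma(\zeta)$ is the graph of the derivative of $S$ at $z+t\zeta$. So this convergence carries information about derivatives at neighboring points. Proto-differentiability alone does not: the function $v^2\sin(v^{-2})$ is differentiable everywhere, yet its graph has infinite length near the origin.

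We will use the area formula [7, 3.2.5 and 3.2.20]. For a Lipschitz mapping $F$ on $\mathbb R^N$ or on a surface, with $N$-dimensional Jacobian $\operatorname{Jac}F$, it says that

$$\int u\,\operatorname{Jac}F\,d\mathcal H=\int\sum_{F(\xi)=a}u(\xi)\,d\mathcal H(a)$$

for nonnegative or integrable $u$. In particular, the points where $F$ is not differentiable or $\operatorname{Jac}F=0$ have a null image. We also use the fact that the derivative of a locally Lipschitz function vanishes almost everywhere on each level set.

From semialgebraic geometry we need three facts [6, Chapters 2 and 3].

- Sets defined by first-order formulas from semialgebraic sets are semialgebraic.
- The members of a semialgebraic family have a bounded number of connected components.
- The members of a semialgebraic family of functions of one variable are piecewise monotone with a bounded number of pieces.

Throughout, a single point counts as an interval.

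**Proposition 2.1** *Let $\Gamma_{\sigma,t}\subset\mathbb R^M$ be a semialgebraic family of sets containing $0$, indexed by a vector $\sigma$ and by $t>0$. Let $R,\varepsilon>0$, and let $\psi$ be a test function over $RB$. There are a number $c$, depending only on the family and $R$, and an integer $J$, depending also on $\varepsilon$ and $\psi$, with the following property.*

*Suppose $\Gamma_{\sigma,t}$ is a surface in $RB$ for all $t\in(0,\tau)$. Then $\mathcal H(\Gamma_{\sigma,t}\cap RB)\le c$ for these $t$. Moreover, $(0,\tau)$ splits into at most $J$ intervals on each of which the functions*

$$t\mapsto\langle\Gamma_{\sigma,t},\psi\rangle,\qquad t\mapsto\operatorname{dist}(\zeta,\Gamma_{\sigma,t})\quad(|\zeta|\le R)$$

*oscillate by at most $\varepsilon$.*

**Proof.** Let $\pi$ run through the projections of $\mathbb R^M$ onto $N$ of its coordinates, and let $j_\pi(T)$ be the Jacobian of $\pi$ on $T\in\mathcal G$. The Cauchy-Binet formula gives $\sum_\pi j_\pi(T)^2=1$. For a bounded semialgebraic function $\psi_1$ vanishing outside $RB\times\mathcal G$, set

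$$\Theta_\pi(\sigma,t,a)=\sum_\zeta\psi_1(\zeta,T_\zeta)\,j_\pi(T_\zeta).$$

The sum is over the points $\zeta\in\Gamma_{\sigma,t}\cap\pi^{-1}(a)$ whose tangent cone $T_\zeta$ lies in $\mathcal G$ and has $j_\pi(T_\zeta)>0$.

Such points are isolated in $\Gamma_{\sigma,t}\cap\pi^{-1}(a)$, so their number is bounded. Hence $\Theta_\pi$ is bounded and semialgebraic, and its total variation in $t$ is bounded independently of $(\sigma,a)$. The area formula gives

$$\langle\Gamma_{\sigma,t},\psi_1\rangle=\sum_\pi\int_{|a|\le R}\Theta_\pi(\sigma,t,a)\,da .$$

So the left side and its variation on $(0,\tau)$ are bounded independently of $\sigma$ and $\tau$. Taking for $\psi_1$ the indicator of $RB\times\mathcal G$ yields $c>0$.

Now take for $\psi_1$ a polynomial times this indicator, with $|\psi-\psi_1|\le\varepsilon/(4c)$. Choose also a finite $\varepsilon/4$-net in the closure of $RB$. For $\zeta$ in the net, $\operatorname{dist}(\zeta,\Gamma_{\sigma,t})$ is semialgebraic and at most $R$, so it too has uniformly bounded variation in $t$.

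Let $V(t)$ be the sum of the variations on $[t,\tau)$ of these distances and of $\langle\Gamma_{\sigma,\cdot},\psi_1\rangle$. The function $V$ is monotone and uniformly bounded. The nonempty sets $\{t:k\varepsilon/2\le V(t)<(k+1)\varepsilon/2\}$, $k=0,1,\dots$, are the required intervals. ∎

We turn to max functions. Fix an integer $\nu$ and a number $r\ge1$. Let $\mathcal A$ consist of the tuples $g=(g_1,\dots,g_\nu)$ of $C^2$ functions on $\mathbb R^N$ with $\|\nabla^2g_j\|\le r-1$ everywhere. Convergence in $\mathcal A$ means locally uniform convergence together with two derivatives. Put

$$\varphi=\max_jg_j,\qquad \partial\varphi(p)=\operatorname{conv}\{\nabla g_j(p):g_j(p)=\varphi(p)\},\qquad \hat g_j=g_j+\tfrac r2|\cdot|^2 .$$

Since $\nabla^2\hat g_j\succeq I$, the function $\max_j\hat g_j-\langle\xi,\cdot\rangle$ has a unique minimizer $P(\xi)$, and

$$p=P(\xi)\iff \xi-rp\in\partial\varphi(p). \tag{4}$$

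The mapping $P$ is $1$-Lipschitz. It is the gradient of the conjugate of $\max_j\hat g_j$, so $\nabla P$ is symmetric almost everywhere.

**Proposition 2.2** *If $g^i\to g$ in $\mathcal A$, then $P^i\to P$ locally uniformly and $\nabla P^i\to\nabla P$ in $L^2_{\rm loc}$.*

**Proof.** By strong convexity the points $P^i(\xi)$ are bounded, and their cluster points minimize the limit function. With the common Lipschitz constant, this gives the first assertion.

Let $\Lambda(\xi)$ be the nonempty polytope of probability vectors $\lambda$ that are supported on indices active at $P(\xi)$ and satisfy $\sum_j\lambda_j\nabla\hat g_j(P(\xi))=\xi$. For $\lambda\in\Lambda(\xi)$ put

$$H=\sum_j\lambda_j\nabla^2\hat g_j(P(\xi)),\qquad W=\operatorname{span}\{\nabla(\hat g_j-\hat g_l)(P(\xi)):\lambda_j>0,\ \lambda_l>0\}.$$

We claim that for almost every $\xi$ and *every* $\lambda\in\Lambda(\xi)$, the matrix $D=\nabla P(\xi)$ satisfies

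$$\operatorname{rge}D\subset W^\perp,\qquad \operatorname{rge}(HD-I)\subset W. \tag{5}$$

The first inclusion follows by differentiating $(\hat g_j-\hat g_l)\circ P$ on its zero set.

For the second it suffices to treat vertices of $\Lambda(\xi)$, because any $\lambda$ is a convex combination of vertices whose supports lie in its own. On the support $E$ of a vertex, the vectors $\nabla\hat g_j(P(\xi))$ are affinely independent.

Fix an index set $E$, and consider the open set of $\xi$ where this independence holds. There let $\lambda^E(\xi)$ be the barycentric coordinates of the projection of $\xi$ on the affine hull of these vectors. Then $\lambda^E$ is locally Lipschitz, and the function

$$\sum_{j\in E}\lambda^E_j(\xi)\nabla\hat g_j(P(\xi))-\xi$$

vanishes wherever $E$ is the support of a vertex. Differentiating it on its zero set, and using $\sum_j\nabla\lambda^E_j=0$, gives the second inclusion.

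From (5) we obtain, for $e\in\mathbb R^N$ and $a\in W^\perp$,

$$2\langle e,a\rangle-\langle a,Ha\rangle=\langle e,De\rangle-\langle a-De,H(a-De)\rangle. \tag{6}$$

Fix $e$ and a point $\xi$ at which (5) holds for $g$ and for all $g^i$. Put $D^i=\nabla P^i(\xi)$ and choose $\lambda^i\in\Lambda^i(\xi)$. Consider any subsequence along which $\lambda^i\to\lambda$ and $D^ie\to a$. Then $\lambda\in\Lambda(\xi)$ and $H^i\to H$. The support of $\lambda^i$ eventually contains that of $\lambda$, so $a\in W^\perp$. Applying (6) first to $g^i$ and then to $g$, we get

$$\langle e,D^ie\rangle=2\langle e,D^ie\rangle-\langle D^ie,H^iD^ie\rangle\ \longrightarrow\ 2\langle e,a\rangle-\langle a,Ha\rangle\le\langle e,De\rangle-|a-De|^2 .$$

Therefore, almost everywhere,

$$\limsup_i\big(\langle e,D^ie\rangle+|D^ie-De|^2\big)\le\langle e,De\rangle .$$

Integrate over a ball. The integrals of $\langle e,D^ie\rangle$ converge to that of $\langle e,De\rangle$, because $P^i\to P$ uniformly on its boundary. All integrands are uniformly bounded, so Fatou's lemma yields $\int|D^ie-De|^2\to0$. ∎

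Write $P(\xi)=(x(\xi),b(\xi))$ and $\xi=(\xi_1,\xi_2)$ in $\mathbb R^n\times\mathbb R^d$. Let $\Sigma$ be a fixed $d$-dimensional simplex in $\mathbb R^d$. With $g\in\mathcal A$ and an affine mapping $A:\mathbb R^d\to\mathbb R^d$, possibly singular, we associate the *patch*

$$\Gamma(g,A)=\{(Ab,v,x): b\in\Sigma,\ v\in\partial_x\varphi(x,b)\},$$

where $\partial_x\varphi$ is the projection of $\partial\varphi$ on $\mathbb R^n$. By (4), the patch is the image of $\{\xi:b(\xi)\in\Sigma\}$ under the Lipschitz mapping

$$F(\xi)=\big(Ab(\xi),\ \xi_1-rx(\xi),\ x(\xi)\big).$$

Also by (4), the set of $\xi$ with $b(\xi)\in\Sigma$ and $|F(\xi)|\le R$ is bounded, uniformly along convergent sequences in $\mathcal A$. For a test function $\psi$ define

$$I(g,A;\psi)=\int_{b(\xi)\in\Sigma}\psi\big(F(\xi),\operatorname{rge}\nabla F(\xi)\big)\operatorname{Jac}F(\xi)\,d\xi,$$

the integrand being $0$ where $\operatorname{Jac}F=0$.

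**Proposition 2.3**

*(a) $\operatorname{Jac}F=0$ almost everywhere on $\{\xi:b(\xi)\in\operatorname{bdry}\Sigma\}$.*

*(b) Let $A$ be invertible. If $F$ is differentiable at $\xi$ with $\operatorname{Jac}F(\xi)>0$, then no other point has the image $F(\xi)$. The patch is a surface in every ball $RB$, and $\langle\Gamma(g,A),\psi\rangle=I(g,A;\psi)$.*

*(c) $I(g,A;\psi)$ is continuous in $(g,A)$, also at singular $A$.*

**Proof.** (a) Let $e=(0,e_2)$, with $e_2\ne0$ normal to a facet of $\Sigma$. Almost everywhere on the set where $b(\xi)$ lies in that facet, $\nabla P(\xi)^*e=0$. By symmetry $\nabla P(\xi)e=0$, and hence $\nabla F(\xi)e=0$.

(b) The value $F(\xi)$ determines $P(\xi)$ and $\xi_1$, and conversely. So the fibers of $F$ are convex by (4). A fiber containing a point where $\nabla F$ is injective is therefore a singleton.

Let $\xi$ be such a point with $b(\xi)\in\operatorname{int}\Sigma$. A neighborhood of $\xi$ is mapped into the patch. If $F(\xi^l)\to F(\xi)$ with $b(\xi^l)\in\Sigma$, the $\xi^l$ are bounded and hence converge to $\xi$. It follows that the tangent cone to the patch at $F(\xi)$ is $\operatorname{rge}\nabla F(\xi)$. By (a), the remaining points of the patch form a null set, and the area formula gives the assertion.

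(c) Let $(g^i,A^i)\to(g,A)$. The mappings $F^i$ have a common Lipschitz constant. By Proposition 2.2, $F^i\to F$ locally uniformly and $\nabla F^i\to\nabla F$ locally in measure. The integrand is a continuous function of $(F,\nabla F)$. The indicators of $\{b^i\in\Sigma\}$ converge to that of $\{b\in\Sigma\}$ except where $b\in\operatorname{bdry}\Sigma$, and there the limit integrand vanishes almost everywhere by (a). Dominated convergence applies. ∎

## 3 Sensitivity Theorem

We begin by expressing the graphs $\Gamma_{z,t}$ through patches, with bounds independent of $z$ and $t$.

Let $\bar z=(\bar w,\bar v,\bar x)\in\operatorname{gph}S$, with (3) holding at $\bar p=(\bar x,\bar w)$. Deleting the inactive constraints does not change $\operatorname{gph}S$ near $\bar z$, so we assume $G(\bar p)=0$. Put $K^*=\mathbb R^s_+\times\mathbb R^{m-s}$. Then $y\in N_K(u)$ if and only if $y$ maximizes $\langle\cdot,u\rangle$ over $K^*$.

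Consider $z=(w_0,v_0,x_0)\in\operatorname{gph}S$ with $|z-\bar z|<\delta$, and $0<t\le\delta$. Put $p_0=(x_0,w_0)$. Replace each $f_i$ by its second-order Taylor polynomial at $p_0$, and mark the objects of the resulting problem by a tilde. Then $z\in\operatorname{gph}\tilde S$. The sets $\tilde\Gamma_{z,t}$ belong to a single semialgebraic family determined by $n,d,s,m$, whose index $\sigma$ lists $z$ and the Taylor coefficients.

By (3), $|\nabla_xG(\bar p)^*y|$ is at least a positive multiple of $|y|$ on $K^*$. Such a bound survives small changes of the matrix. Hence there are $\beta$ and $\rho$ such that, for $\delta$ small and $|p-p_0|\le2\delta$,

$$y\in K^*,\ |\nabla_xL(p,y)-\bar v|\le1\ \Longrightarrow\ |y|\le\beta,\qquad\quad |y|\le\beta\ \Longrightarrow\ \|\nabla^2_{pp}L(p,y)\|\le\rho, \tag{7}$$

and the same holds for $\tilde L$. We also require $\delta+\sqrt n(\rho+2)\delta\le1$. Then

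$$Y=\{y\in K^*:|\nabla_xL(p_0,y)-v_0|_\infty\le(\rho+2)t\}$$

is a nonempty polytope in the ball of radius $\beta$. It is the same for $L$ and $\tilde L$. It has at most $\nu=2^{s+2n}$ vertices, which we list, with repetitions if necessary, as $y^1,\dots,y^\nu$. For $p'=(x',w')$ put

$$h_j(p')=t^{-2}\big[L(p_0+tp',y^j)-t\langle v_0,x'\rangle\big].$$

Let $(w',v',x')\in B$ and $p=p_0+tp'$. Suppose $y\in K^*$ satisfies $\nabla_xL(p,y)=v_0+tv'$. By (7), $|\nabla_xL(p_0,y)-v_0|\le(\rho+1)t$. So $y\in Y$, and $Y$ coincides with $K^*$ near $y$. Thus $y$ maximizes $\langle\cdot,G(p)\rangle$ over $K^*$ if and only if it does so over $Y$. The maximizers over $Y$ are the convex combinations of the maximizing vertices. Within $B$ we therefore have

$$(w',v',x')\in\Gamma_{z,t}\iff v'\in\operatorname{conv}\{\nabla_{x'}h_j(p'):h_j(p')=\max\nolimits_lh_l(p')\}. \tag{8}$$

The same holds with tildes.

Next write $\tilde h_j(p')=\ell_j(w')+q_j(p')$, where

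$$\ell_j(w')=t^{-2}L(p_0,y^j)+t^{-1}\langle\nabla_wL(p_0,y^j),w'\rangle,$$

$$q_j(p')=t^{-1}\langle\nabla_xL(p_0,y^j)-v_0,x'\rangle+\tfrac12\langle p',\nabla_{pp}^2L(p_0,y^j)p'\rangle .$$

The coefficients of $q_j$ are bounded independently of $z$ and $t$, by the definition of $Y$. Let $e_j$ be $h_j-\tilde h_j$ multiplied by a fixed smooth cutoff that equals $1$ on $|p'|\le1$ and has support in $|p'|<2$. By uniform continuity of the Hessians, $\|e_j\|_{C^2(\mathbb R^N)}$ is uniformly bounded and tends to $0$ with $t$, uniformly in $z$. All the unbounded terms thus lie in the $\ell_j$, which are affine and do not involve $x'$.

Fix a constant $\gamma$, independent of $z$ and $t$, that exceeds $2(|q_j|+|e_j|)$ on $|p'|\le1$ for all $j$. Cut the cube $[-1,1]^d$ by the hyperplanes $\ell_l-\ell_j=0$ and $\ell_l-\ell_j=\gamma$, for all nonconstant differences, and triangulate the cells. This produces simplices $A^\alpha(\Sigma)$ with disjoint interiors, whose number is bounded in terms of $\nu$ and $d$. The affine mappings $A^\alpha$ are invertible. Their coefficients are bounded because their images of $\Sigma$ lie in the cube.

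On a given simplex, some $\ell_l$ dominates all the $\ell_j$. An index $j$ with $\ell_l-\ell_j\ge\gamma$ throughout the simplex is never active in (8) there, and we replace it by a copy of $l$. For the other indices $0\le\ell_l-\ell_j\le\gamma$ on the simplex, so $(\ell_j-\ell_l)\circ A^\alpha$ has bounded coefficients. Define

$$\tilde g^\alpha_j(x',b)=(\ell_j-\ell_l)(A^\alpha b)+q_j(x',A^\alpha b),\qquad g^\alpha_j(x',b)=\tilde g^\alpha_j(x',b)+e_j(x',A^\alpha b).$$

Subtracting $\ell_l(w')$ from every $h_j$ does not affect (8). We have obtained the representation

$$\Gamma_{z,t}\cap B=\bigcup_\alpha\Gamma(g^\alpha,A^\alpha)\cap B,\qquad \tilde\Gamma_{z,t}\cap B=\bigcup_\alpha\Gamma(\tilde g^\alpha,A^\alpha)\cap B. \tag{9}$$

It has the following properties, uniformly in $z$ and $t$.

- The number of patches is bounded, and all the tuples lie in $\mathcal A$ for one fixed $r$.
- The affine mappings $A^\alpha$ and the quadratic polynomials $\tilde g_j^\alpha$ have bounded coefficients.
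- $\|g_j^\alpha-\tilde g_j^\alpha\|_{C^2(\mathbb R^N)}\le\omega(t)$, where $\omega(t)\to0$ as $t\downarrow0$.

**Theorem 3.1** *Let the $f_i$ be $C^2$, and let $\bar z=(\bar w,\bar v,\bar x)\in\operatorname{gph}S$ be such that (3) holds at $(\bar x,\bar w)$. There are a neighborhood $U$ of $\bar z$ relative to $\operatorname{gph}S$ and a number $\delta>0$ such that $\Gamma_{z,t}$ is a surface in $RB$ whenever $z\in U$ and $Rt\le\delta$, and the following hold.*

*(a) Let $R,\varepsilon>0$, and let $\psi$ be a test function over $RB$. There are $\tau>0$ and an integer $J$, the latter depending only on $n,d,m,R,\varepsilon,\psi$, with this property. For every $z\in U$, the interval $(0,\tau)$ splits into at most $J$ intervals such that*

$$\sup_{|\zeta|\le R}\big|\operatorname{dist}(\zeta,\Gamma_{z,t})-\operatorname{dist}(\zeta,\Gamma_{z,t'})\big|\le\varepsilon,\qquad \big|\langle\Gamma_{z,t},\psi\rangle-\langle\Gamma_{z,t'},\psi\rangle\big|\le\varepsilon$$

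*whenever $t$ and $t'$ lie in the same interval.*

*(b) $\mathcal H(\Gamma_{z,t}\cap B)\le c$ for all $z\in U$ and $t\le\delta$, where $c$ depends only on $n,d,m$.*

*(c) $S$ is proto-differentiable at every $z\in U$, and $\Gamma_z=\operatorname{gph}S'_z$ is a surface in every ball $RB$. There is a function $\theta_z$ on $\Gamma_z$, with positive integer values, such that for every test function $\psi$*

$$\lim_{t\downarrow0}\langle\Gamma_{z,t},\psi\rangle=\int_{\Gamma_z}\psi(\zeta,T_{\Gamma_z}(\zeta))\,\theta_z(\zeta)\,d\mathcal H(\zeta).$$

*Moreover, $\theta_z=1$ at $\mathcal H$-almost every point whose tangent plane is the graph of a linear mapping $(w',v')\mapsto x'$.*

**Proof.** Let $U$ be the set of points $z$ considered above. By Proposition 2.3, the patches in (9) overlap only in null sets, and $\Gamma_{z,t}$ and $\tilde\Gamma_{z,t}$ are surfaces in $B$. For $\psi$ over $B$ we have

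$$\langle\Gamma_{z,t},\psi\rangle=\sum_\alpha I(g^\alpha,A^\alpha;\psi),\qquad\langle\tilde\Gamma_{z,t},\psi\rangle=\sum_\alpha I(\tilde g^\alpha,A^\alpha;\psi). \tag{10}$$

Statements about one ball centered at $0$ transfer to any other through the identity $\Gamma_{z,t}=R\,\Gamma_{z,Rt}$. We claim that, as $t\downarrow0$ and uniformly in $z\in U$,

$$\langle\Gamma_{z,t},\psi\rangle-\langle\tilde\Gamma_{z,t},\psi\rangle\to0,\qquad \sup_{|\zeta|\le R}\big|\operatorname{dist}(\zeta,\Gamma_{z,t})-\operatorname{dist}(\zeta,\tilde\Gamma_{z,t})\big|\to0. \tag{11}$$

Suppose the first assertion fails for some $\psi$ over $B$. The sums in (10) have bounded length, so there are $t_i\downarrow0$ and corresponding patches for which $I(g^i,A^i;\psi)-I(\tilde g^i,A^i;\psi)$ stays away from $0$. Along a subsequence, $A^i\to A$ and $\tilde g^i\to g$, since their coefficients are bounded. Then also $g^i\to g$. This contradicts Proposition 2.3(c).

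For the second assertion, let $(w',v',x')\in\Gamma_{z,t}$ have norm at most $1/2$. It lies in a patch $\Gamma(g^\alpha,A^\alpha)$, with $w'=A^\alpha b$. Let $\varphi$ and $\tilde\varphi$ be the max functions of $g^\alpha$ and $\tilde g^\alpha$. Then $x'$ minimizes

$$\varphi(\cdot,b)+\tfrac r2|\cdot|^2-\langle v'+rx',\cdot\rangle .$$

Let $\tilde x$ minimize the same expression with $\tilde\varphi$. The two functions are strongly convex with modulus $1$ and differ by at most $\omega(t)$. Adding their growth inequalities gives $|\tilde x-x'|^2\le2\omega(t)$.

For small $t$, the point $(w',v'+r(x'-\tilde x),\tilde x)$ lies in $B\cap\Gamma(\tilde g^\alpha,A^\alpha)$, hence in $\tilde\Gamma_{z,t}$. The argument is symmetric in the two sets, and both contain $0$. So their distance functions differ by at most $(1+r)\sqrt{2\omega(t)}$ on $|\zeta|\le1/4$. This proves (11).

(a) Apply Proposition 2.1 to the family containing the $\tilde\Gamma_{z,t}$, with tolerance $\varepsilon/2$. Choose $\tau\le\delta/R$ so that the differences in (11) are at most $\varepsilon/4$ for $t<\tau$. Only finitely many families arise for given $n,d,m$, so $J$ has the stated dependence.

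(b) Take $\psi$ over $2B$ with $0\le\psi\le1$ and $\psi=1$ on $B\times\mathcal G$. By (11), $\mathcal H(\Gamma_{z,t}\cap B)\le\mathcal H(\tilde\Gamma_{z,t}\cap2B)+1$ for all $z\in U$ and all $t$ below a common threshold. Decrease $\delta$ accordingly and apply Proposition 2.1.

(c) In (a), one of the finitely many intervals has $0$ as its left endpoint. By the Cauchy criterion, the distances and the numbers $\langle\Gamma_{z,t},\psi\rangle$ converge as $t\downarrow0$. In particular $S$ is proto-differentiable at $z$. By (11), $\Gamma_z$ is also the tangent cone to $\operatorname{gph}\tilde S$ at $z$, so it is semialgebraic.

Take any sequence $t_i\downarrow0$. Pass to a subsequence along which the number of patches in (9) is constant and their data $(g_i^\alpha,A_i^\alpha)$ converge. From now on $(g^\alpha,A^\alpha)$ denotes the limit, with associated mappings $F^\alpha$ and $b^\alpha$. Locally uniform convergence gives, within $B$,

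$$\bigcup_\alpha F^\alpha(\{b^\alpha\in\operatorname{int}\Sigma\})\ \subset\ \Gamma_z\ \subset\ \bigcup_\alpha F^\alpha(\{b^\alpha\in\Sigma\}). \tag{12}$$

Hence the semialgebraic cone $\Gamma_z$ has dimension at most $N$ and is a surface. The outer members of (12) differ by a null set, by Proposition 2.3(a). Put

$$\theta_z(\zeta)=\#\{(\alpha,\xi):b^\alpha(\xi)\in\operatorname{int}\Sigma,\ F^\alpha(\xi)=\zeta\}.$$

This is a positive integer for almost every $\zeta\in\Gamma_z\cap B$. For almost every such $\zeta$, each pair counted has $\operatorname{rge}\nabla F^\alpha(\xi)$ of dimension $N$. This range lies in $T_{\Gamma_z}(\zeta)$ by (12), and so equals it.

Now (10), Proposition 2.3(c) and the area formula give the limit formula over $B$. Rescaling gives it over every ball. The densities so obtained agree almost everywhere, because they describe the same limit.

Finally, let $Z=\bigcup_\alpha A^\alpha(\operatorname{bdry}\Sigma)$. This set lies in finitely many hyperplanes, and it contains $A^\alpha(\Sigma)$ whenever $A^\alpha$ is singular. A point $w'\notin Z$ lies in at most one $A^\alpha(\Sigma)$, since otherwise it would be interior to two simplices $A_i^\alpha(\Sigma)$ for large $i$. By Proposition 2.3(b),

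$$\theta_z=1\ \text{ at almost every }(w',v',x')\in\Gamma_z\cap B\text{ with }w'\notin Z. \tag{13}$$

At almost every point with $w'\in Z$, the $w'$-components of all tangent vectors are parallel to one of those hyperplanes. There the tangent plane is not a graph over $(w',v')$. ∎

One cannot ask for $J=1$ in (a). Minimizing $\frac12x^2-vx$ over $x\ge0$ gives $S(w,v)=\max\{v,0\}$. At a base point with $v_0>0$, the magnified graph looks flat for $t\ll v_0$ and kinked for $t\gg v_0$, and $v_0$ can be arbitrarily small.

Nor can the multiplicity in (c) be omitted. At $\bar z=0$ consider the convex problem

$$\text{minimize }\tfrac12x_1^2+x_2-\langle v,x\rangle\quad\text{subject to}\quad w\le x_2,\quad -w\le x_2,\quad \tfrac12x_1^2\le x_2 .$$

Here (3) holds. Near the origin, the K-K-T conditions say that $x_2=\max\{|w|,\frac12x_1^2\}$ and that

- $x_1=v_1$ if $|w|>\frac12x_1^2$;
- $x_1=v_1/(2-v_2)$ if $|w|<\frac12x_1^2$;
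- $x_1$ lies between these two values if $|w|=\frac12x_1^2$.

So $\Gamma_0$ consists of the set where $x'=(v_1',|w'|)$ and the three-dimensional wedge where $w'=x_2'=0$ and $x_1'$ lies between $v_1'/2$ and $v_1'$. The wedge is the limit of the two sheets $w'=\pm\frac t2(x_1')^2$, and $\theta_0=2$ on it.

Theorem 3.1 measures sets within the graph. We next average over the parameters instead. For a surface $\Gamma$ and a test function $\psi$, put

$$[\Gamma,\psi](w',v')=\sum_{x':\ \zeta=(w',v',x')\in\Gamma}\psi(\zeta,T_\Gamma(\zeta)).$$

By the area formula this is defined for almost every $(w',v')$ and is integrable. For $\Gamma=\Gamma_{z,t}$ it counts the quasi-solutions of a perturbed problem, weighted by their positions and their derivatives.

**Theorem 3.2** *Under the assumptions of Theorem 3.1, $U$ and $\delta$ can be chosen so that the following hold for every $z\in U$.*

*(a) Let $t\le\delta$. For almost every $(w,v)$, there are only finitely many $x\in S(w,v)$ with $|(w,v,x)-z|<t$, and $S'_{(w,v,x)}$ is a linear mapping at each of them. With the sum taken over these $x$, and $c$ as in Theorem 3.1(b),*

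$$t^{-N}\int\sum_x\big(1+\|S'_{(w,v,x)}\|^2\big)^{1/2}\,dw\,dv\le c .$$

*(b) For every test function $\psi$, $[\Gamma_{z,t},\psi]\to[\operatorname{gph}S'_z,\psi]$ in $L^1(\mathbb R^N)$ as $t\downarrow0$.*

**Proof.** Let $\pi(w,v,x)=(w,v)$. Shrink $U$ and $\delta$ so that $S$ is proto-differentiable at all the points involved.

(a) The points of $\Gamma_{z,t}\cap B$ that have no tangent plane, or have one with $j_\pi=0$, project to a null set. At any other point the tangent plane is the graph of a linear mapping $D$, and

$$1/j_\pi=\det(I+D^*D)^{1/2}\ge(1+\|D\|^2)^{1/2}.$$

Apply the area formula to $\pi$ with $u=1/j_\pi$ on these points, and use Theorem 3.1(b).

(b) We may take $\psi$ over $B$. It suffices to argue along a subsequence as in the proof of Theorem 3.1(c). Fix $\alpha$ and suppress it. Put $\Phi_i=\pi\circ F_i$ and $\Phi=\pi\circ F$. These mappings have a common Lipschitz constant, $\Phi_i\to\Phi$ locally uniformly, and $\nabla\Phi_i\to\nabla\Phi$ locally in measure.

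For $u\in L^1(\mathbb R^N)$ write $\Phi_*u(a)=\sum_{\Phi(\xi)=a}u(\xi)$. The area formula gives

$$\|\Phi_{i*}u\|_1\le\int|u|\operatorname{Jac}\Phi_i . \tag{14}$$

We first show that $\Phi_{i*}u\to\Phi_*u$ in $L^1$. By (14) and density, we may assume that $u$ is continuous, nonnegative and compactly supported.

For almost every $a$, each preimage $\xi$ of $a$ under $\Phi$ has an invertible derivative $D=\nabla\Phi(\xi)$. For any sufficiently small closed ball around $0$ and all large $i$, the mapping $h\mapsto h-D^{-1}(\Phi_i(\xi+h)-a)$ takes that ball into itself. By Brouwer's theorem, $a$ has preimages under $\Phi_i$ that converge to $\xi$. Hence $\liminf_i\Phi_{i*}u\ge\Phi_*u$ almost everywhere. Also,

$$\int\Phi_{i*}u=\int u\operatorname{Jac}\Phi_i\ \longrightarrow\ \int u\operatorname{Jac}\Phi=\int\Phi_*u .$$

The positive part of $\Phi_*u-\Phi_{i*}u$ tends to $0$ in $L^1$ by dominated convergence. With the convergence of the integrals, this gives the claim.

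Now let $u_i=\psi(F_i,\operatorname{rge}\nabla F_i)$ where $b_i\in\operatorname{int}\Sigma$ and $\operatorname{Jac}F_i>0$, and let $u_i=0$ elsewhere. Define $u$ in the same way from $F$. These functions are uniformly bounded and vanish outside a fixed ball.

On $\{\operatorname{Jac}\Phi>0\}$ we have $u_i\to u$ in measure, by Propositions 2.2 and 2.3(a). On the complement, $\operatorname{Jac}\Phi_i\to0$ locally in measure. So (14) gives $\Phi_{i*}(u_i-u)\to0$, and therefore $\Phi_{i*}u_i\to\Phi_*u$ in $L^1$.

Sum over $\alpha$. By (9) and Proposition 2.3, the left sides add up to $[\Gamma_{z,t_i},\psi]$ almost everywhere. By (12) and (13), the right sides add up to $[\Gamma_z,\psi]$ almost everywhere, since $Z$ is null and $\mathcal H$-null sets project to null sets. ∎

The B-differentiability theorem [11, Theorem 3.3] assumes that $S$ and its proto-derivative are both single-valued. Our last result shows how much of the first assumption follows from the second.

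**Theorem 3.3** *Under the assumptions of Theorem 3.1, suppose $S'_{\bar z}(0,0)=\{0\}$. Then there is a neighborhood $X$ of $\bar x$ such that, as $t\downarrow0$,*

$$\#\big(S(\bar w+tw',\bar v+tv')\cap X\big)\ \longrightarrow\ \#S'_{\bar z}(w',v')\quad\text{in }L^1_{\rm loc}(\mathbb R^N).$$

*In particular, if $S'_{\bar z}$ is everywhere single-valued, then the set of $(w,v)$ for which $S(w,v)\cap X$ is a singleton has Lebesgue density one at $(\bar w,\bar v)$.*

**Proof.** There is a $\kappa$ with $|x-\bar x|\le\kappa|(w-\bar w,v-\bar v)|$ on $\operatorname{gph}S$ near $\bar z$. This is the familiar calmness criterion, cf. [17]: otherwise, dividing by $|x-\bar x|$ and passing to a limit would produce a unit vector in $S'_{\bar z}(0,0)$. The proto-derivative inherits the bound.

Choose $X$ so that the bound applies to all $x\in S(w,v)\cap X$ when $(w,v)$ is near $(\bar w,\bar v)$. Given $R$, take a test function $\psi$ equal to $1$ where $|(w',v')|\le R$ and $|x'|\le\kappa R$. For small $t$, every point of its support has $\bar x+tx'\in X$. On $|(w',v')|\le R$, the two counts then equal $[\Gamma_{\bar z,t},\psi]$ and $[\Gamma_{\bar z},\psi]$ almost everywhere, and Theorem 3.2(b) applies. Since the counts are integers, the measure of the set where they differ tends to $0$. ∎

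A set of density one cannot be replaced here by a neighborhood, even for $C^\infty$ data. Let $\chi(a)=e^{-1/a^2}\sin(1/a)$, with $\chi(0)=0$, and consider

$$\text{minimize } x_2-\tfrac12x_1^2-\langle v,x\rangle\quad\text{subject to}\quad \chi(x_1)\le x_2,\quad-\chi(x_1)\le x_2 .$$

Condition (3) holds. Near $\bar z=0$, the K-K-T conditions are $x_2=|\chi(x_1)|$ and $v_1+x_1\in(1-v_2)\,\partial|\chi|(x_1)$. Hence $S'_0(w',v')=\{(-v_1',0)\}$ is single-valued and linear.

Now take $v=(-a,0)$, where $a$ is a small positive zero of $\chi$. One quasi-solution has $x_1=a$. The function $x_1-a-|\chi'(x_1)|$ is negative just to the right of $a$ and positive at the next critical point of $\chi$. A root between them gives a second quasi-solution, and both tend to $0$ with $a$.
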